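# Exact Dimension Limits for Sobolev Least Squares

Claude

*Autonomous unpublished manuscript*

This paper determines how fast the number of regressors $q$ may grow with the sample size $T$ before the Sobolev least squares estimator of Yatchew and Bos (1997) breaks down. Regressors are uniform on the cube, errors are i.i.d. with four moments, the regression function lies strictly inside a ball of fixed radius, and loss is measured at the data points. The estimator passes from consistency to fitting all of the noise in a Gaussian window around $\log T=\kappa_m q$. The constant $\kappa_m$ is explicit and exceeds $1/14$ for every smoothness order $m$, and no data-driven choice of the radius lowers it. For fixed $m$ and $q\sim c\log T$ we find the exact exponent of the rate of convergence. It gives sharp limits on $c$ for $T^{1/2}$-normality of the residual variance and of the partial linear estimator and, under normal errors, for attaining the minimax exponent. By contrast, a series estimator is consistent on the same ball whenever $q=T^{o(1)}$.

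Keywords: nonparametric regression, least squares, tensor product Sobolev space, curse of dimensionality, lower bounds, partial linear model

## TABLE OF CONTENTS

1. Introduction
2. Sobolev Space Results
3. Sobolev Least Squares with Many Regressors
4. The Partial Linear Model
5. Limits for Arbitrary Estimators
6. Concluding Remarks

Bibliography; Appendix 1 - Proofs; Appendix 2 - Calculation of Constants

## 1. INTRODUCTION

This paper finds the limits of the asymptotic theory of Yatchew and Bos (1997), hereafter YB. Their estimator $\hat f$ minimizes the average squared residual over a Sobolev ball of order $m$ in $q$ variables. For fixed $q$ and $m>q/2$, their Theorem 3.1.2 shows that the minimum $s^2$ is consistent for the error variance, that the mean squared error is $O_P(T^{-2m/(2m+q)})$, and that $s^2$ is $T^{1/2}$-normal. They deduce $T^{1/2}$-normality in the partial linear model.

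YB chose a tensor product norm for ease of computation. For such norms the rate at fixed $q$ is now known to be $T^{-2m/(2m+1)}$, up to logarithms. This might suggest that the estimator escapes the curse of dimensionality, or at least that enough smoothness offsets any number of regressors. Neither is true. The relevant quantity is $c=\lim q/\log T$, and it has three critical values, whose approximate sizes for $m=1$ are as follows.

| Property | Critical value of $c$ | $m=1$ |
|---|---|---|
| $T^{1/2}$-normality | $c_N$ | 0.335 |
| Minimax exponent | $c_M$ | 0.90 |
| Consistency | $1/\kappa_m$ | 6.96 |

The main technical difficulty is that the squared norm of a representor is exponentially large in $q$ and varies by exponential factors across the sample. The eigenvalues of the kernel therefore do not suffice to describe the fit. We bound its degrees of freedom from below by an expression involving both the eigenvalues and the representor norms, and evaluate this by a joint exponential tilt.

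Section 2 collects facts about the function space. Section 3 gives the consistency threshold and the exact rate, and considers data-driven norm bounds. Section 4 treats the partial linear model. Section 5 shows what other estimators can achieve. Proofs are in Appendix 1.

Rates for tensor product spaces at fixed $q$ are due to Lin (2000); see also Zhang and Simon (2023) and Kalogridis (2026). Page and Grünewälder (2019) give upper bounds for norm-constrained least squares in terms of the supremum of the kernel. Work on kernel regression in growing dimension, such as Ghorbani et al (2021) and, for product kernels, Zhou et al (2026), takes $T$ polynomial in $q$ and kernels bounded uniformly in $q$. It does not cover the YB kernel. Zhang (2013) and Chatterjee (2014) construct convex sets on which least squares is not minimax. Gaussian windows for tensor products occur in Lifshits and Tulyakova (2006), and Biroli and Mézard (2024) study transitions in kernel density estimation when $\log T$ is proportional to $q$.

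The new results are those of Sections 3 and 4. Section 5 is a benchmark built from known ideas. These are the white noise theory of Ingster and Suslina (2007), eigenvalue counts as in Kühn et al (2015) and Krieg (2018), and the device of disguising a random mean as extra variance, as in Cai et al (2009).

Bold type denotes the vector of values of a function at the data points, $|\cdot|$ is the Euclidean norm, and $\|f\|_T^2=|\mathbf f|^2/T$. "With high probability" means with probability tending to one. The standard normal distribution function is $\Phi$.

## 2. SOBOLEV SPACE RESULTS

Let $Q^q=[0,1]^q$. For an integer $m\ge1$, let $\mathcal H^m$ be the Hilbert space with norm

$$\|f\|_{Sob}^2=\sum_{\max_i\alpha_i\le m}\int_{Q^q}(D^\alpha f)^2 .$$

For $q=1$ there is an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L_2$ that is also orthogonal in $\mathcal H^m$. Write $\|\phi_j\|^2_{Sob}=1/\mu_j$, where $1=\mu_0>\mu_1\ge\cdots$. For fixed $m$ it is classical that $\mu_j\asymp j^{-2m}$. Define

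$$k(x)=\sum_j\mu_j\phi_j(x)^2,\qquad \kappa_m=\int_0^1\log k,\qquad \tau_m^2=\int_0^1(\log k-\kappa_m)^2 .$$

For general $q$ the space is a tensor product. For $J=(j_1,\dots,j_q)$, let $\mu_J$ and $\phi_J$ be the corresponding products. The representor of evaluation at $x=(x^{(1)},\dots,x^{(q)})$ and its squared norm are

$$r_x=\sum_J\mu_J\phi_J(x)\phi_J,\qquad K(x)=\prod_i k(x^{(i)}).$$

THEOREM 2.1: *For every $m\ge1$:*

*(a) $\mu_1\ge1/13$ and $\mu_j\le(1+\pi^2j^2)^{-1}$;*

*(b) $1\le k\le\coth1<e^{0.28}$ and $\mu_J\phi_J^2\le1$;*

*(c) $0.0715<\kappa_m<0.155$, and $\tau_m$ is bounded away from zero uniformly in $m$.* ■

Our rates are expressed through

$$A(\theta)=\log\int_0^1k^\theta,\qquad Z(\eta)=\log\sum_j\mu_j^\eta\quad\Big(\eta>\frac1{2m}\Big).$$

Both functions are smooth and strictly convex, and $Z$ decreases from $\infty$ to $0$. We have $A(0)=0$, $A'(0)=\kappa_m$ and $A(1)=Z(1)$. Also $A''<0.02$, because $A''$ is the variance of a variable with values in $[0,0.28]$.

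## 3. SOBOLEV LEAST SQUARES WITH MANY REGRESSORS

### 3.1 The Consistency Threshold

The model is $y_t=f_o(x_t)+\upsilon_t$, $t=1,\dots,T$.

ASSUMPTIONS FOR THE SINGLE EQUATION MODEL: *i) the $x_t$ are i.i.d. uniform on $Q^q$; ii) the $\upsilon_t$ are i.i.d. and independent of the $x_t$, and their law is fixed, with mean zero, variance $\sigma^2>0$ and finite fourth moment; iii) $\|f_o\|^2_{Sob}\le L_o$, where $0<L_o<L$ are fixed; iv) limits are taken as $T,q\to\infty$, and $f_o$ may change along the sequence.* ■

The YB estimator is the solution $\hat f$, in the span of $r_{x_1},\dots,r_{x_T}$, of

$$s^2=\min_f\frac1T\sum_t[y_t-f(x_t)]^2\qquad\text{s.t.}\quad\|f\|_{Sob}^2\le L .$$

The representor matrix $R=[r_{x_s}(x_t)]$ is nonsingular a.s. Put $H_\rho=R(R+\rho I)^{-1}$. The fitted values are $H_{\hat\rho}y$, where $\hat\rho\ge0$ is the Lagrange multiplier.

THEOREM 3.1.1: *Let $m$ vary arbitrarily with $T$, and suppose that*

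$$\frac{\log T-\kappa_mq}{\tau_m\sqrt q}\to z\in[-\infty,\infty].$$

*Then*

$$s^2\xrightarrow{P}\sigma^2\Phi(z),\qquad\|\hat f-f_o\|_T^2\xrightarrow{P}\sigma^2\big(1-\Phi(z)\big).\qquad■$$

Thus, whatever the value of $m$, the estimator is consistent if $q\le6\log T$. If $q\ge14\log T$, it fits all of the noise and $s^2\to0$. This happens even when $f_o=0$ and $m>q/2$, so that the YB exponent exceeds $1/2$. Their theorem, which holds $q$ fixed, therefore cannot be made uniform over $m>q/2$.

The threshold is set by the geometric mean of $k$. The trace of the kernel operator would suggest the arithmetic mean $\sum_j\mu_j$, which is strictly larger.

### 3.2 The Exact Rate of Convergence

Now fix $m$. For $0<c<1/\kappa_m$ define

$$r(c)=\max\left\{\max_{0\le\theta\le1}\frac{\theta-cA(\theta)}{1+\theta},\ \ \max_{1/(2m)<\eta\le1}\frac{1-cZ(\eta)}{1+\eta}\right\},$$

and put

$$c_N=\max_{1/(2m)<\eta\le1}\frac{1-\eta}{2Z(\eta)},\qquad c_M=\frac1{Z(1)-2Z'(1)},\qquad c_D=\frac1{2A'(1)-A(1)} .$$

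The proofs show that $0<c_N<c_M<c_D<1/\kappa_m$.

THEOREM 3.2.1: *Let $m$ be fixed and $q/\log T\to c\in(0,1/\kappa_m)$. Then:*

*(a) $\frac1T\sum_t\upsilon_t^2-s^2=T^{-r(c)+o_P(1)}$;*

*(b) $\|\hat f-f_o\|^2_T\le T^{-r(c)+o_P(1)}$, with equality for every sequence $f_o$ if $c\notin[c_M,c_D]$;*

*(c) if $c\in[c_M,c_D]$, then for each $\epsilon>0$ there is a sequence $f_o$ for which $\|\hat f-f_o\|^2_T\ge T^{-r(c)-\epsilon}$ with high probability.* ■

The exponent falls continuously from $2m/(2m+1)$ to $0$ and passes through three ranges.

- In Range I, $c\le c_M$, the rate is set by the number of large eigenvalues.
- In Range II, $c_M<c<c_D$, it is set by the sum of the small eigenvalues, and $r(c)=(1-cZ(1))/2$.
- In Range III, $c_D\le c<1/\kappa_m$, it is set by the small fraction of observations at which $K(x_t)$ is so large that they can be fitted individually.

COROLLARY 3.2.2: *Let $m$ be fixed and $q/\log T\to c\in(0,\infty)$. If $c<c_N$, then $T^{1/2}(s^2-\sigma^2)\xrightarrow{D}N(0,Var(\upsilon^2))$. If $c>c_N$, then $T^{1/2}(s^2-\sigma^2)\xrightarrow{P}-\infty$.* ■

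### 3.3 Data-Driven Norm Bounds

YB propose choosing $L$ by cross validation. Every choice of $L>0$ gives fitted values $H_\rho y$ for some $\rho\ge0$, as does penalized least squares with the same norm. The next result therefore applies to every selection rule.

THEOREM 3.3.1: *(a) Let $m$ vary arbitrarily, let $T=o(e^{\kappa_mq})$, and let $f_o$ equal a fixed constant $\gamma\in(0,\sigma/10]$. With high probability,*

$$\inf_{\rho\ge0}\frac1T|H_\rho y-\mathbf f_o|^2\ge\gamma^2/3 .$$

*(b) Fix $m$ and, using univariate representors, define*

$$\chi=\int_0^1\!\!\int_0^1\frac{r_x(x')^2}{k(x)k(x')}\,dx\,dx'<1 .$$

*If $T\chi^{q/2}\to0$, then $\sup_{L>0}\|\hat f\|_{Sob}\xrightarrow{P}0$ for every sequence $f_o$.* ■

In the range of part (b) the overfitting also ruins prediction at new points. The estimator tends to zero in $L_2$ regardless of the true function.

## 4. THE PARTIAL LINEAR MODEL

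Let $y=z\beta_o+f_o(x)+\varepsilon$, where $z=g_o(x)+u$ is a scalar and $\beta_o$ is fixed. Put $h_o=\beta_og_o+f_o$. As in YB, regress $z$ and $y$ on $x$ by Sobolev least squares, with fixed bounds $L_g$ and $L_h$. From the residual vectors $\hat u$ and $\hat v$, form $\hat\beta=\hat u'\hat v/\hat u'\hat u$.

ASSUMPTIONS FOR THE PARTIAL LINEAR MODEL: *i) observations are i.i.d., $x$ is uniform on $Q^q$, and $x,u,\varepsilon$ are independent; ii) $u$ and $\varepsilon$ have fixed laws with mean zero, positive variance and finite fourth moment; iii) $\|g_o\|_{Sob}^2$ and $\|h_o\|^2_{Sob}$ are at most $L_o$, where $0<L_o<\min(L_g,L_h)$.* ■

THEOREM 4.1: *Let $m$ be fixed and $q/\log T\to c$. If $0<c<c_N$, then*

$$T^{1/2}(\hat\beta-\beta_o)\xrightarrow{D}N(0,\sigma_\varepsilon^2/\sigma_u^2).$$

*If $c_N<c<1/\kappa_m$, there is a sequence of models with $\beta_o=0$ along which $T^{1/2}\hat\beta\xrightarrow{P}\infty$.* ■

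## 5. LIMITS FOR ARBITRARY ESTIMATORS

### 5.1 The Regression Function

Return to the single equation model. List the $\mu_J$ as $\lambda_1\ge\lambda_2\ge\cdots$, and put

$$n^*=\max\{n:n\le T\lambda_n\},\qquad \mathcal R=\inf_{\tilde f}\ \sup_{\|f_o\|^2_{Sob}\le L_o}E\|\tilde f-f_o\|_T^2 .$$

THEOREM 5.1.1: *Suppose the errors are normal. For all $T,q,m$,*

$$\frac{\sigma^2}{2(1+\pi^2\sigma^2/L_o)}\,\frac{n^*}T\le\mathcal R\le(\sigma^2+2L_o)\frac{n^*}T .$$

*Ordinary least squares on the leading $n^*$ functions $\phi_J$ satisfies the upper bound, with or without normality.* ■

COROLLARY 5.1.2: *Suppose the errors are normal.*

*(a) For any sequence $m$, $\mathcal R\to0$ if and only if $\log q/\log T\to0$.*

*(b) If $m$ is fixed and $q/\log T\to c\in(0,\infty)$, then $\mathcal R=T^{-r^*(c)+o(1)}$, where*

$$r^*(c)=\max_{\eta>1/(2m)}\frac{1-cZ(\eta)}{1+\eta}.$$

*(c) $r(c)=r^*(c)$ if $c\le c_M$, and $r(c)<r^*(c)$ if $c_M<c<1/\kappa_m$.* ■

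The exponential sample size in Theorem 3.1.1 is therefore a cost of the estimator and not of the function class. For $m=1$, at the point where $r(c)$ reaches zero, $r^*(c)$ is still about $0.32$.

### 5.2 The Error Variance

For $T^{1/2}$-consistent variance estimation, no method can raise the admissible $q$ by more than a constant factor.

PROPOSITION 5.2.1: *Fix $m$, and let the errors be normal with unknown variance $\sigma^2\in[1,2]$. There is a constant $C_m$ such that, if $q\ge C_m\log T$, every estimator $\tilde\sigma^2$ satisfies*

$$\liminf\ \sup_{f_o,\sigma^2}\,Prob\left[|\tilde\sigma^2-\sigma^2|\ge\tfrac12T^{-1/3}\right]\ge\tfrac12 .\qquad■$$

## 6. CONCLUDING REMARKS

For the tensor product norm, the restriction that matters is a bound on $q/\log T$, and no amount of smoothness removes it. As this ratio grows, Sobolev least squares first loses its $T^{1/2}$ distribution theory, then its minimax exponent, and finally consistency.

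Our results assume uniform regressors, and the rates are exact up to factors $T^{o(1)}$. We have not treated the boundary $c=c_N$, nor the rate that a data-driven $L$ can attain when $c<1/\kappa_m$.

## APPENDIX 1 - PROOFS

PROOF OF THEOREM 2.1: The norm increases with $m$. Hence the $\mu_j$ (by the min-max principle) and $k(x)=\sup_f f(x)^2/\|f\|^2_{Sob}$ are largest at $m=1$, where they are given in Appendix 2. The functions $1$ and $x-\frac12$ are orthogonal for every $m$, with squared norms $1$ and $13/12$. This gives $\mu_1\ge1/13$ and

$$1+\tfrac{12}{13}\big(x-\tfrac12\big)^2\le k(x)\le\frac{\cosh x\,\cosh(1-x)}{\sinh1}\le\coth 1 .$$

For $j\ge1$ we have $\mu_j\phi_j^2\le k-1<1$, which completes (a) and (b).

Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we get $\kappa_m\ge\frac1{13}-\frac{9}{1690}>0.0715$. By Jensen's inequality, $\kappa_m\le\log\sum_j\mu_j\le\log(7/6)<0.155$. Finally, $k\le1.1$ on $[0.4,0.6]$ and $k\ge1.14$ on $[0,0.1]$, which bounds $\tau_m$ from below. ■

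COMMENT: Lemmas 1 and 2 reduce the problem to the expected degrees of freedom, and Lemma 3 evaluates these. Write

$$D(\rho)=E\operatorname{tr}H_\rho,\qquad W(\rho)=\upsilon'H_\rho\upsilon,\qquad G=|\upsilon|^2-Ts^2,\qquad e=\hat f-f_o .$$

The matrices $H_\rho$ commute, decrease in $\rho$, and satisfy $0\preceq H_\rho\preceq I$ and $H_\rho\preceq R/\rho$. For $w\in\mathbb R^T$ and $\rho>0$, the usual ridge calculation gives

$$w'H_\rho w=\max_g\left\{2w'\mathbf g-|\mathbf g|^2-\rho\|g\|^2_{Sob}\right\}=\max_{g\ne0}\frac{(w'\mathbf g)^2}{|\mathbf g|^2+\rho\|g\|_{Sob}^2}.\tag{A.1}$$

For a bounded function $\psi$, separating off-diagonal and diagonal terms gives

$$E\,\boldsymbol\psi'R\boldsymbol\psi\le T^2\sum_J\mu_J\Big(\int\psi\phi_J\Big)^2+T\int\psi^2K.\tag{A.2}$$

LEMMA 1: Let $\rho>0$ and $N(x)=\sum_J\mu_J\phi_J(x)^2/(T\mu_J+\rho)$. Then

$$T\int\frac N{1+N}\le D(\rho)\le\min\left\{T\int\frac K{K+\rho},\ \ \sum_J\min\Big(1,\frac{T\mu_J}\rho\Big)\right\}.$$

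Moreover $EW=\sigma^2D$ and $Var(W)\le CD$, where $C$ depends only on the error law. ■

PROOF: In (A.1), let $w$ be the $t$-th unit vector. For the lower bound take

$$g=\sum_J\frac{\mu_J\phi_J(x_t)}{T\mu_J+\rho}\,\phi_J .$$

Then $g(x_t)=N(x_t)=T\int g^2+\rho\|g\|^2_{Sob}$. Given $x_t$, the denominator in (A.1) has mean at most $N(x_t)^2+N(x_t)$. By Jensen's inequality, the conditional mean of $[H_\rho]_{tt}$ is at least $N(x_t)/(1+N(x_t))$.

The first upper bound follows from (A.1), because $|\mathbf g|^2\ge g(x_t)^2$ and $\|g\|^2_{Sob}\ge g(x_t)^2/K(x_t)$ for every $g$. For the second, split $R=\sum_J\mu_J\boldsymbol\phi_J\boldsymbol\phi_J'$ as $R_1+R_2$, where $R_1$ contains the terms with $T\mu_J\ge\rho$. Weyl's inequality gives $\operatorname{tr}H_\rho\le\operatorname{rank}R_1+\operatorname{tr}R_2/\rho$. Now take expectations.

Given the regressors, $W$ has mean $\sigma^2\operatorname{tr}H_\rho$ and variance at most $C\operatorname{tr}H_\rho^2\le C\operatorname{tr}H_\rho$. It remains to bound the variance of $\operatorname{tr}H_\rho$. On $\mathcal H^m$ put $F=(\rho+\sum_{s\ne t}r_{x_s}\otimes r_{x_s})^{-1}$. By the Sherman-Morrison formula, deleting observation $t$ lowers the trace by

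$$\Delta_t=\frac{\rho\|Fr_{x_t}\|_{Sob}^2}{1+\langle r_{x_t},Fr_{x_t}\rangle}\le\frac{\langle r_{x_t},Fr_{x_t}\rangle}{1+\langle r_{x_t},Fr_{x_t}\rangle}=[H_\rho]_{tt}\le1 .$$

The Efron-Stein inequality (Boucheron et al (2013, Theorem 3.1)) states that a function $X$ of independent variables satisfies $Var(X)\le\sum_tE(X-X_t)^2$ whenever $X_t$ does not depend on the $t$-th variable. Hence $Var(\operatorname{tr}H_\rho)\le\sum_tE\Delta_t^2\le D$. ■

LEMMA 2: Let $\ell=(\sqrt L-\sqrt{L_o})^2$. For every $\rho>0$:

(a) $\min\{\ell\rho,W(\rho)\}\le G\le W(\rho)+4L\rho$;

(b) $|\mathbf e|^2\le G$ and $G+|\mathbf e|^2\le2\{W(\rho)(|\mathbf e|^2+4L\rho)\}^{1/2}$;

(c) if $\hat\rho\le\rho$, then $G\ge W(2\rho)-2L\rho$. ■

PROOF: $G$ is the maximum of $2\upsilon'\mathbf g-|\mathbf g|^2$ subject to $\|f_o+g\|^2_{Sob}\le L$, and it is attained at $g=e$. Every feasible $g$ has $\|g\|_{Sob}^2\le4L$. Thus (A.1) gives the upper bound in (a) and the second inequality in (b). Convexity of the ball gives $|\mathbf e|^2\le\upsilon'\mathbf e$, so $|\mathbf e|^2\le G$.

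For the lower bound, let $g$ attain the first maximum in (A.1) with $w=\upsilon$. Then $\upsilon'\mathbf g=|\mathbf g|^2+\rho\|g\|_{Sob}^2=W$. If $\|g\|^2_{Sob}\le\ell$, then $g$ is feasible and $G\ge W$. Otherwise $\omega g$ is feasible for $\omega=\sqrt\ell/\|g\|_{Sob}<1$, and $G\ge\omega W\ge\omega^2\rho\|g\|^2_{Sob}=\ell\rho$.

For (c),

$$Ts^2\le y'(I-H_\rho)y=\min_g\{|\upsilon-\mathbf g|^2+\rho\|f_o+g\|_{Sob}^2\}\le2L\rho+|\upsilon|^2-W(2\rho).\qquad■$$

PROOF OF THEOREM 3.1.1: Put $p=1-\Phi(z)$, $\rho_-=T/q$ and $\rho_+=Tq$. By Theorem 2.1 and Lyapunov's theorem, $(\log K(x_t)-\kappa_mq)/(\tau_m\sqrt q)$ is asymptotically standard normal along any sequence $m$. Hence $\int K/(K+\rho)\to p$ for $\rho=\rho_-$ and for $\rho=2\rho_+$. At $\rho_+$ we have $N\ge K/(2\rho_+)$. Lemma 1 then gives

$$p-o(1)\le D(\rho_+)/T\le D(\rho_-)/T\le p+o(1),$$

and so $W(\rho_\pm)/T\xrightarrow{P}\sigma^2p$.

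Apply the lower bound of Lemma 2(a) at $\rho_+$ and the upper bound at $\rho_-$. This gives $G/T\xrightarrow{P}\sigma^2p$, which is the first claim. Lemma 2(b) at $\rho_-$ now gives $\sigma^2p+\|e\|_T^2\le2\sigma\sqrt p\,\|e\|_T+o_P(1)$. That is, $(\|e\|_T-\sigma\sqrt p)^2=o_P(1)$. ■

COMMENT: For Lemmas 3 and 4, fix $m$ and let $\log T/q\to a=1/c\in(\kappa_m,\infty)$. Define $\theta$, $\eta$ and $d$ as follows, and put $b=a-d$.

- Range I: $\theta=1$; $\eta\le1$ solves $a=Z(\eta)-(1+\eta)Z'(\eta)$; and $d=Z(\eta)-\eta Z'(\eta)$. Then $b=-Z'(\eta)$.
- Range II: $\theta=\eta=1$ and $d=(a+A(1))/2$. Then $d>A'(1)$ and $b<-Z'(1)$.
- Range III: $\eta=1$; $\theta\in(0,1]$ solves $a=(1+\theta)A'(\theta)-A(\theta)$; and $d=A'(\theta)$. Then $b=\theta A'(\theta)-A(\theta)=\int_0^\theta tA''(t)\,dt<0.01<d$.

Each equation has a unique solution, by strict convexity and the boundary values of $A$ and $Z$. In each range $b$ and $d$ are positive. The ordering $c_M<c_D$ is verified after (A.5).

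LEMMA 3: (a) For $\epsilon\ge0$, $\limsup q^{-1}\log D(e^{(d-\epsilon)q})\le d+\epsilon\min(\theta,\eta)$.

(b) For every $d'<d$, $\liminf q^{-1}\log D(e^{d'q})>d$.

(c) $b/a=r(c)$. ■

PROOF: For any $\theta'\in[0,1]$ and $\eta'\in(1/(2m),1]$, Lemma 1 gives

$$D(\rho)\le T\rho^{-\theta'}e^{qA(\theta')},\qquad D(\rho)\le(T/\rho)^{\eta'}e^{qZ(\eta')}.\tag{A.3}$$

Part (a) follows on taking $\eta'=\eta$ in Range I and $\theta'=\theta$ otherwise.

For (b), put $\rho=e^{d'q}$ and $b'=a-d'$. Since $N\le K/\rho$, Lemma 1 gives

$$D(\rho)\ge\frac14\sum_J\int\phi_J^2\,\min\Big(1,\frac{T\mu_J}\rho\Big)\min\Big(1,\frac\rho K\Big).$$

Choose $\theta',\eta'$ as above, with at least one of them equal to $1$. Consider the probability law on pairs $(j,x)$ given by

$$P(j,dx)=e^{-\Psi}\mu_j^{\eta'}\phi_j(x)^2k(x)^{\theta'-1}dx .$$

Here $\Psi=A(\theta')$ if $\eta'=1$, and $\Psi=Z(\eta')$ if $\theta'=1$. Let $U$ and $V$ be the means of $\log(1/\mu_j)$ and $\log k(x)$ under $P$. Both are finite.

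Under the $q$-fold product of $P$, the averages $q^{-1}\log(1/\mu_J)$ and $q^{-1}\log K$ converge in probability to $U$ and $V$. Restrict the sum and integral to the event on which they are near these limits, and change measure. We obtain

$$\liminf q^{-1}\log D(\rho)\ge\Psi+\eta'U+(1-\theta')V-(U-b')_+-(V-d')_+ .\tag{A.4}$$

We need two comparisons between $U$ and $V$. If $\eta'=1$, then $P(j\ge1\mid x)=(k-1)/k\ge(\log k)/\coth1$. By Theorem 2.1(a),

$$U\ge\frac{\log(1+\pi^2)}{\coth1}\,V\ge V=A'(\theta').\tag{A.5}$$

At $\theta'=1$ this reads $-Z'(1)\ge A'(1)$, which proves $c_M<c_D$.

Next put $B(t)=\min\{0.28,\ A(1)+t/8\}$, which is concave and nondecreasing. Since $\log\coth1<\frac18\log(1+\pi^2)$, every $j\ge0$ satisfies

$$\int\phi_j^2\log k\le\log\int\phi_j^2k\le B\big(\log(1/\mu_j)\big).\tag{A.6}$$

Thus $V\le B(U)$ when $\theta'=1$. Furthermore,

$$d=Z(\eta)+\eta b>B(b)\qquad\text{whenever }c\le c_D.\tag{A.7}$$

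Indeed, if $\eta>1/8$, use $Z(\eta)\ge A(1)$ and $b>0$. If $\eta\le1/8$, use $Z(\eta)\ge\log(1+13^{-1/8})>0.28$.

Because $D$ is decreasing, it suffices to prove (b) for values $d'$ arbitrarily close to $d$.

*Range I.* Take $\theta'=1$, $\eta'$ slightly below $\eta$, and $b'=U=-Z'(\eta')>b$. By (A.7) and continuity, $V\le B(b')<d'$. The bound (A.4) equals $Z(\eta')-\eta'Z'(\eta')$, which exceeds $d$ by strict convexity.

*Range II.* Take $\theta'=\eta'=1$. For $d'$ close to $d$ we have $V<d'$ and $U>b'$. The bound equals $A(1)+b'>A(1)+b=d$.

*Range III.* Take $\eta'=1$, $\theta'$ slightly below $\theta$, and $d'=V=A'(\theta')<d$. Then $b'<d'\le U$, by $b<d$ and (A.5). The bound equals $a-[\theta'A'(\theta')-A(\theta')]>a-b=d$.

For (c), consider all numbers of the form $(a+A(\theta'))/(1+\theta')$ or $(\eta'a+Z(\eta'))/(1+\eta')$. One of them is $d$. If $d'$ is any of them, (A.3) gives $\limsup q^{-1}\log D(e^{d'q})\le d'$, so (b) forces $d'\ge d$. Hence $d$ is their minimum, which is $a(1-r(c))$. ■

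LEMMA 4: (a) If $c\le c_D$, then for every small $\epsilon>0$ there is a sequence $f_o$ with $\|f_o\|^2_{Sob}=L_o$ such that

$$|\mathbf f_o|^2=e^{(d-2\epsilon+o_P(1))q},\qquad \mathbf f_o'H_\rho\mathbf f_o=o_P(|\mathbf f_o|^2)\quad\text{at }\rho=e^{(d-\epsilon)q}.$$

(b) If $(w,x_1,\dots,x_T)$ is independent of $\upsilon$, then $\sup_{\rho\ge1}|w'H_\rho\upsilon|=O_P(q|w|)$. ■

PROOF: (a) Take $2\epsilon<d$ and fix $j$ with $\log(1/\mu_j)>b+2\epsilon$. Let $J$ have $\lfloor q(b+2\epsilon)/\log(1/\mu_j)\rfloor$ entries equal to $j$ and the rest zero. Put $f_o=(L_o\mu_J)^{1/2}\phi_J$. Then $T\mu_J=e^{(d-2\epsilon+o(1))q}\to\infty$. Since $\phi_J^2\le1/\mu_J$, Chebyshev's inequality gives $\|\phi_J\|_T\xrightarrow{P}1$.

By (A.6) and (A.7), $\int\phi_J^2K\le e^{qB(b+2\epsilon)}=o(\rho)$ for small $\epsilon$. Hence (A.2) gives $E\boldsymbol\phi_J'R\boldsymbol\phi_J=o(T\rho)$. Now use $H_\rho\preceq R/\rho$.

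(b) Write $H_\rho=\int_\rho^\infty R(R+tI)^{-2}dt$. The integrand has operator norm at most $\min(1/t,\operatorname{tr}R/t^2)$. Given $w$ and the regressors, the supremum therefore has mean at most $\sigma|w|(1+\log\operatorname{tr}R)$. Finally, $1\le\operatorname{tr}R\le Te^{0.28q}$. ■

PROOF OF THEOREM 3.2.1: Lemmas 2(a) and 3(a) at $\rho=e^{dq}$, with Markov's inequality, give $G\le e^{(d+o_P(1))q}$. For $d'<d$, Lemmas 1 and 3(b) provide $\delta>0$ such that $W(e^{d'q})\ge e^{(d+\delta)q}$ with high probability. Then $G\ge\ell e^{d'q}$. In view of Lemma 3(c), this proves (a).

Comparing the same two bounds through Lemma 2(c) shows that

$$\hat\rho\ge e^{d'q}\quad\text{with high probability, for every }d'<d.\tag{A.8}$$

The upper bound in (b) is $|\mathbf e|^2\le G$. Lemma 2(b) also gives $|\mathbf e|^2\ge G^2/(4W(\rho))-4L\rho$. At $\rho=e^{(d-\epsilon)q}$ the first term is at least $\exp\{q(d-\epsilon\min(\theta,\eta)-o_P(1))\}$. If $c\notin[c_M,c_D]$, then $\min(\theta,\eta)<1$, so this term dominates the second. Letting $\epsilon\to0$ completes (b).

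For (c), take $f_o$ from Lemma 4(a). By (A.8) and Lemma 4,

$$|\mathbf f_o||\mathbf e|\ge-\mathbf f_o'\mathbf e=\mathbf f_o'(I-H_{\hat\rho})\mathbf f_o-\mathbf f_o'H_{\hat\rho}\upsilon=(1-o_P(1))|\mathbf f_o|^2 .$$

Thus $|\mathbf e|^2\ge e^{(d-2\epsilon+o_P(1))q}$, where $\epsilon$ can be taken arbitrarily small. ■

PROOF OF COROLLARY 3.2.2: We have

$$T^{1/2}(s^2-\sigma^2)=T^{-1/2}\sum_t(\upsilon_t^2-\sigma^2)-T^{-1/2}G .$$

The first maximum in the definition of $r(c)$ is below $1/2$. The second is above $1/2$ if $c<c_N$ and below it if $c>c_N$. (Since $r(c_M)=(1-c_MZ(1))/2<1/2$, we have $c_N<c_M$.) For $c<1/\kappa_m$ the result therefore follows from Theorem 3.2.1(a).

For $c\ge1/\kappa_m$ take $\rho=T^{0.9}$. Then $N\ge K/(2T)$, and $K\ge e^{\kappa_mq}\ge T^{1-o(1)}$ on a set whose measure tends to $1/2$. So $D(\rho)\ge T^{1-o(1)}$, and $G\ge\ell T^{0.9}$ with high probability. ■

PROOF OF THEOREM 3.3.1: (a) Put $\rho_1=e^{\kappa_mq}$, which eventually exceeds $T$. As in the proof of Theorem 3.1.1, $W(\rho_1)/T\xrightarrow{P}\sigma^2/2$. For $\rho\le\rho_1$,

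$$|(I-H_\rho)y|\le|(I-H_{\rho_1})y|\le T^{1/2}\big(\gamma+\sigma/\sqrt2+o_P(1)\big).$$

Since $H_\rho y-\mathbf f_o=\upsilon-(I-H_\rho)y$ and $\sigma-\gamma-\sigma/\sqrt2>\gamma$, the claim holds uniformly over these $\rho$.

For $\rho\ge\rho_1$, let $\psi$ be the indicator of $\{K\le\rho_1/q\}$. Then $\|\psi\|_T^2\xrightarrow{P}1/2$, and (A.2) gives $E\boldsymbol\psi'R\boldsymbol\psi\le T^2+T\rho_1/q=o(T\rho_1)$. Hence, uniformly in $\rho\ge\rho_1$,

$$|\boldsymbol\psi'H_\rho y|\le(\boldsymbol\psi'R\boldsymbol\psi/\rho_1)^{1/2}|y|=o_P(T).$$

But $\boldsymbol\psi'\mathbf f_o=\gamma|\boldsymbol\psi|^2$. The Cauchy-Schwarz inequality gives $|H_\rho y-\mathbf f_o|^2/T\ge\gamma^2/2-o_P(1)$.

(b) We have $\chi<1$ because representors at distinct points are not proportional. Rescale $R$ to have unit diagonal. The expected sum of its squared off-diagonal entries is at most $T^2\chi^q\to0$. So with high probability, simultaneously for all $L$,

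$$\|\hat f\|^2_{Sob}\le y'R^{-1}y\le2\sum_ty_t^2/K(x_t).$$

The operator $\int r_x\otimes r_x\,K(x)^{-1}dx$ has Hilbert-Schmidt norm $\chi^{q/2}$. Thus $\int f^2/K\le\chi^{q/2}\|f\|^2_{Sob}$ for all $f$. Applying this to $1$ and $f_o$ shows that the last sum has mean at most $T\chi^{q/2}(\sigma^2+L_o)\to0$. ■

PROOF OF THEOREM 4.1: Suppose $c<c_N$, so that $d<a/2$. Let $v=\beta_ou+\varepsilon$, and let $e$ be the estimation error in either regression. By Theorem 3.2.1, $|\mathbf e|^2=o_P(T^{1/2})$. For $w=u$ or $w=v$, and $\rho=e^{dq}$, (A.1) and Lemma 3(a) give

$$(w'\mathbf e)^2\le w'H_\rho w\,\big(|\mathbf e|^2+O(\rho)\big)=o_P(T).$$

Hence $\hat\beta=u'v/u'u+o_P(T^{-1/2})$, and the central limit theorem applies.

Suppose $c_N<c<1/\kappa_m$, so that $d>a/2$. Take $\beta_o=0$ and $g_o=f_o$. Let $M_g$ and $M_h$ be the matrices $I-H_{\hat\rho}$ of the two regressions. Then

$$\hat u'\hat v=\mathbf f_o'M_gM_h\mathbf f_o+(M_h\mathbf f_o)'M_gu+\hat u'M_h\varepsilon .$$

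By (A.8), both multipliers exceed $\rho=e^{(d-\epsilon)q}$ with high probability. The vector $M_h\mathbf f_o$ depends only on $(x,\varepsilon)$, and $\hat u$ only on $(x,u)$. By Lemma 4(b), the last two terms are $O_P(qT^{1/2})$. With high probability the first is at least $|(I-H_\rho)\mathbf f_o|^2$.

If $c\le c_D$, take $f_o$ from Lemma 4(a). Then $|(I-H_\rho)\mathbf f_o|^2=e^{(d-2\epsilon+o_P(1))q}$.

If $c>c_D$, take $f_o=\sqrt{L_o}$. Jensen's inequality over the spectrum of $R$ gives

$$|(I-H_\rho)\mathbf f_o|^2\ge L_oT\Big(1+\frac{\mathbf 1'R\mathbf 1}{T\rho}\Big)^{-2}.$$

By (A.2), $E\mathbf 1'R\mathbf 1/T\le T+e^{qA(1)}$. In Range III, $a-d<0.01$ and $A(1)-d\le A(1)-\kappa_m<0.01$. For small $\epsilon$ the bound therefore exceeds $Te^{-0.02q}$ with high probability, and $0.02<a/2$.

In both cases, for small $\epsilon$, $\hat u'\hat v\ge T^{1/2+\delta}$ with high probability for some $\delta>0$. Since $\hat u'\hat u\le|u|^2=O_P(T)$, the result follows. ■

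PROOF OF THEOREM 5.1.1: Ordinary least squares has risk at most $\sigma^2n^*/T+L_o\lambda_{n^*+1}$, and $\lambda_{n^*+1}<(n^*+1)/T\le2n^*/T$.

For the lower bound, give the leading $n^*$ functions independent coefficients with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, where $\delta^2=L_o/T$. Then $\|f_o\|^2_{Sob}\le n^*\delta^2/\lambda_{n^*}\le L_o$. This density vanishes at its endpoints and has Fisher information $I_0=\pi^2/\delta^2$.

In the model $y\sim N(X\xi,\sigma^2I)$ with such a prior, the van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $w'\xi$ from below by $w'(X'X/\sigma^2+I_0I)^{-1}w$. Condition on the regressors and let $w$ run through the rows of the design matrix $X$. This gives

$$\mathcal R\ge\frac{\sigma^2}TE\operatorname{tr}\big[X(X'X+\rho I)^{-1}X'\big],\qquad\rho=\pi^2\sigma^2T/L_o .$$

The proof of the lower bound in Lemma 1 applies to the span of these $n^*$ functions with the $L_2$ norm. There $N=\sum\phi_J^2/(T+\rho)$, and Theorem 2.1(b) gives $N\le n^*/(T\lambda_{n^*})\le1$. Thus $\mathcal R\ge\frac12\sigma^2\int N=\frac12\sigma^2n^*/(T+\rho)$. ■

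PROOF OF COROLLARY 5.1.2: Since $n\lambda_n^\eta\le e^{qZ(\eta)}$ for all $n$,

$$(n^*/T)^{1+\eta}\le e^{qZ(\eta)}/T.\tag{A.9}$$

(a) For $\eta=1+\log q$, Theorem 2.1(a) gives $qZ(\eta)\le1$. So $n^*/T\to0$ if $\log q=o(\log T)$. Conversely, suppose $q\ge T^\delta$ along a subsequence, and fix an integer $l>1/\delta$. Eventually $\binom ql\ge T$, so $\lambda_T\ge13^{-l}$ and $n^*\ge\lfloor13^{-l}T\rfloor$.

(b) The upper bound is (A.9). With $a=1/c$, differentiation shows that the unique maximizer $\eta$ in $r^*(c)$ solves $a=Z(\eta)-(1+\eta)Z'(\eta)$. Put $b^*=-Z'(\eta)=ar^*(c)$.

Draw the entries of $J$ independently with probabilities $\mu_j^\eta e^{-Z(\eta)}$. With high probability $|q^{-1}\log\mu_J+b^*|\le\epsilon$, and each such $J$ has probability at most $e^{-q(a-b^*-\eta\epsilon)}$. Hence at least $\frac12e^{q(a-b^*-\eta\epsilon)}$ indices satisfy $T\mu_J\ge Te^{-q(b^*+\epsilon)}$. Letting $\epsilon\to0$ gives $n^*\ge e^{q(a-b^*-o(1))}$.

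(c) The maximizer is at most $1$ exactly when $c\le c_M$, and then $b^*=b$. In Range II, $r(c)$ is the value of the same objective at $\eta=1$, which is not the maximizer. In Range III, $ar(c)<0.01$. Taking $\eta=2$ and using $Z(2)\le\sum_{j\ge1}(\pi j)^{-4}=1/90$ gives $ar^*(c)\ge(\kappa_m-1/90)/3>0.02$. ■

PROOF OF PROPOSITION 5.2.1: Put

$$\Omega=\sum_{i=0}^m(2\pi)^{2i},\qquad C_m=\Omega^9,\qquad\delta=T^{-1/3},\qquad l=\Big\lfloor\frac{\log T}{4\log\Omega}\Big\rfloor .$$

Eventually $n=\binom ql\ge(q/l)^l\ge\Omega^{9l}\ge T^2$. For each set $S$ of $l$ coordinates, put $x_S=\sum_{i\in S}x^{(i)}$. Using independent standard normal coefficients, let

$$f_o(x)=(\delta/n)^{1/2}\sum_S\big(\xi_S\cos2\pi x_S+\zeta_S\sin2\pi x_S\big),\qquad\sigma^2=1 .$$

Then $E\|f_o\|^2_{Sob}=\delta\Omega^l\le T^{-1/12}$. Conditioning this prior on $\|f_o\|_{Sob}^2\le L_o$ therefore changes it by $o(1)$ in total variation.

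Under the unconditioned prior and given the regressors, $y\sim N(0,I+\delta\Gamma)$. Here $\Gamma\succeq0$, $\Gamma_{tt}=1$, and $E\Gamma_{st}^2=1/(2n)$ for $s\ne t$. Compare this with the model $f_o=0$, $\sigma^2=1+\delta$. Put $\Lambda=\delta(\Gamma-I)/(1+\delta)\succeq-\frac12I$. The Kullback-Leibler divergence is

$$\tfrac12E\big[\operatorname{tr}\Lambda-\log\det(I+\Lambda)\big]\le\tfrac12E\operatorname{tr}\Lambda^2\le\delta^2T^2/(4n)\to0 .$$

The total variation distance between the two laws thus tends to zero, while their error variances differ by $\delta$. The sum of the two probabilities of missing by $\delta/2$ or more is therefore at least $1-o(1)$. ■

## APPENDIX 2 - CALCULATION OF CONSTANTS

For $m=1$ the representor is the Green's function of $f-f''$ with $f'(0)=f'(1)=0$. Hence, for $x\le x'$ and $j\ge1$,

$$r_x(x')=\frac{\cosh x\,\cosh(1-x')}{\sinh1},\qquad\phi_j(x)=\sqrt2\cos\pi jx,\qquad\mu_j=\frac1{1+\pi^2j^2}.$$

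It follows that

$$\kappa_1=2\int_0^1\log\cosh x\,dx-\log\sinh1\approx0.1437,\qquad Z(1)=\log\frac{1+\coth1}2\approx0.1454 .$$

Summing the series gives $Z'(1)\approx-0.481$, so $c_M\approx0.90$. The maximum defining $c_N$ occurs near $\eta=0.77$, where $Z\approx0.343$, so $c_N\approx0.335$. These approximations are illustrative and are not used in the proofs. For general $m$, the values $k(x)=r_x(x)$ can be computed from the univariate representors constructed in Appendix 2 of YB.
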